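\documentclass{amsart}
\usepackage{a4wide}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Scal{\mathcal{S}}
\def\Fcal{\mathcal{F}}
\def\Ncal{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title[Stability of Channel Fragmentation]{Stability of Channel Fragmentation
in a Model of Dynamic Spectrum Access -- a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Coffman, Robert, Simatos, Tarumi, and Zussman studied a unit spectrum fed by
a first-come-first-served queue that never empties. Requests have independent
sizes, uniform on $(0,\alpha]$ with $\alpha\leq 1$, and independent
exponential residence times, and they are split over the available gaps. The
main theorem of these authors is that the total number of fragments and gaps
at departure times has a bounded exponential moment. We give a short,
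self-contained proof of this theorem that uses no drift estimate and no
Lyapunov function. Each admission creates at most one boundary point between
pieces of the spectrum, and the lifetime of such a point, counted in
admissions, has a geometric tail whatever the state of the system. Two union
bounds then give the theorem. The proof covers every non-anticipating order
of scanning the gaps, and it extends to every size distribution on $(0,1]$
whose support contains points $v$ and $w$ with $0<2v<w$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a Dynamic Spectrum Access system, a user who needs a given amount of
bandwidth may receive it as a union of disjoint frequency bands. No request
then has to wait for a single wide gap. The price is that each allocation may
divide the spectrum further, so that the pieces could conceivably become ever
smaller and more numerous. The same question arises when files are stored in
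linked segments of a computer memory.

Coffman, Robert, Simatos, Tarumi, and Zussman~\cite{CRSTZ} proposed a model
of such a system working at capacity, and showed that this degradation does
not take place. The purpose of the present paper is to give a simpler proof
of their theorem.

\subsection*{Main Results}
In the model of~\cite{CRSTZ}, the spectrum is $[0,1]$, a request is always
waiting, sizes are uniform on $(0,\alpha]$, and residence times are
exponential. Let $\sigma(t)$ be the total number of fragments and gaps at
time $t$, and let $t_n$ be the time of the $n$th departure. We
reprove~\cite[Theorem~2]{CRSTZ}: for each $0<\alpha\leq1$ there is an
$\eta>0$ such that, from every initial state~$x$,
\[
\sup_{n\geq 1}\E_x\left(e^{\eta\sigma(t_n)}\right)<+\infty .
\]

We follow the points, called \emph{cuts}, that separate the pieces of the
spectrum. An admission creates at most one cut. A cut disappears if the one
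or two channels touching it leave with no admission in between. The only real
step of the proof is to show that this happens within a fixed number of
admissions with a probability bounded below \emph{uniformly over all states}
(Lemma~\ref{lem:erase}). The reason is that the next requests may be small
ones that fill almost the whole spectrum, followed by a larger one that
cannot enter until two of them have left. Since many cuts can be present only
if one of them is old, the theorem follows.

With little extra work, the argument also covers any size distribution on
$(0,1]$ whose support contains points $v,w$ with $0<2v<w$, and it gives a
long-run bound that does not depend on $x$ (Theorem~\ref{thm:general}).

\subsection*{Related Work}
The proof in~\cite{CRSTZ} sorts fragments into three types and constructs a
Lyapunov function for the chain observed at every fourth departure. The drift
of $\sigma$ is estimated in five cases (Lemma~5 there). These estimates
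weaken as the number of channels grows, so a second drift estimate is needed
for states with many channels (Lemma~6, whose proof is sketched). The two are
combined, and a criterion in the style of Hajek~\cite{Hajek}, together with
an exponential bound on the increments, yields the moments. None of these
steps is needed here. In particular, states with many channels require no
separate treatment. We know of no proof by other authors. All numbering and
comparisons refer to the arXiv text of~\cite{CRSTZ}; we have not been able to
consult its journal version~\cite{CRSTZ2}.

Two ideas are taken from~\cite{CRSTZ}. One is the observation, in the proof
of Lemma~2 there, that an admission adds at most one to $\sigma$. The other
is the use of a run of small requests followed by a larger one to hold up the
queue, which appears in the fifth case of Lemma~5 there. What we add is to
follow a single cut, to count time in admissions, and to make the run so long
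that it blocks the queue without help from the older channels. Bounding a
population through the lifetimes of its members is a familiar device in
queueing theory. A footnote in~\cite{CRSTZ} asserts that more general size
distributions are allowed, without giving a condition.

The underlying queue, in which the positions of the channels play no role,
was analyzed by Kipnis and Robert~\cite{KR}. For allocation without
splitting, see Knuth~\cite{Knuth} and the stochastic analysis of first-fit by
Ernst, Stolyar, and Wang~\cite{ESW}. Bender et al.~\cite{Bender} allow
requests to be split, and study the memory needed for worst-case request
sequences. No result from any of these works is used below.

\subsection*{Organization of the Paper}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:cuts} expresses
the number of fragments and gaps in terms of cuts. The theorems are stated
and proved in Section~\ref{sec:stab}, and Section~\ref{sec:conc} comments on
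what the method leaves open.

\section{The Model}\label{sec:model}

\subsection*{System Model}
Requests wait in an infinite first-come-first-served queue. An admitted
request holds a \emph{channel}, that is, a finite list of disjoint open
subintervals of $[0,1]$, called \emph{fragments}, whose lengths add up to its
size. The channel does not move, and it is released when the residence time
of the request, counted from its admission, has elapsed. The maximal free
intervals of positive length are the \emph{gaps}.

The request at the head of the queue is admitted as soon as its size is at
most the total length of the gaps. It takes gaps one after another, each in
full except for the last, of which it takes as much as it needs starting from
the left end. The order of the gaps is set by a \emph{scanning rule}. We
allow any \emph{non-anticipating} rule: it may use the past, the size of the
request being placed, and independent randomness. The Linear, Circular, and
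Largest-First Scans of~\cite{CRSTZ} are examples.

\subsection*{Notation and Probability Model}
The state space $\Scal$ consists of the vectors $x=(L_1,\ldots,L_r;u)$, where
$L_1,\ldots,L_r$ are disjoint channels and $u\leq1$, the size of the request
at the head of the queue, exceeds the free bandwidth. We write $\P_x$ and
$\E_x$ when the initial state is $x$. The requests waiting at time $0$ are
numbered $1,2,\ldots$. Request $1$ has size $u$, and the other sizes are
uniform on $(0,\alpha]$, where $0<\alpha\leq1$. The residence times,
including those of the $r$ initial channels, are exponential with mean~$1$.
All these variables are independent.

A departure may be followed at the same instant by several admissions. We
regard the departure and each admission as separate \emph{steps}. Only
finitely many steps occur by any time $t$: infinitely many requests have size
above $\alpha/2$ and residence time above $t$, and at most $2/\alpha$ of them
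can be admitted by time $t$. Let $R(t)$ be the number of channels, and
$\sigma(t)$ the total number of fragments and gaps, once all steps up to and
including time $t$ are complete. The departure times are $t_1<t_2<\cdots$.

For $j\geq1$, \emph{admission $j$} is the step at which request $j$ enters.
Let $\sigma_j$ be the number of fragments and gaps right after this step, and
put $\sigma_0=\sigma(0)$. Let $\Fcal_j$ be the history up to and including
this step. It involves no request beyond the $j$th. Hence, by lack of memory,
the following holds.
\begin{itemize}
\item[(M)] Given $\Fcal_j$, the remaining residence times of the channels
present, and the sizes and residence times of requests $j+1,j+2,\ldots$, are
independent and have their original distributions.
\end{itemize}

\section{Cuts, Fragments, and Gaps}\label{sec:cuts}

This section contains the deterministic part of the argument.

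\begin{defi}
A \emph{cut} is a point of $(0,1)$ that is an endpoint of a fragment. A step
\emph{creates} a cut if that point is a cut after the step but not before it.
For $1\leq i\leq j$, let $H_{i,j}$ be the event that admission $i$ creates a
cut which remains a cut after every step up to and including admission $j$.
\end{defi}

\begin{lemma}\label{lem:cuts}
The number of fragments and gaps is one more than the number of cuts. A
departure creates no cut, and an admission creates at most one. Consequently,
\begin{equation}\label{eq:count}
\sigma_j\leq\sigma_0+\sum_{i=1}^{j}\mathbf{1}_{H_{i,j}},\qquad j\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
The fragments and gaps tile $[0,1]$ and no two gaps are adjacent, so the
interior division points are exactly the cuts. A departure only removes
fragments. At an admission, each endpoint of a new fragment was already an
endpoint of a gap, except possibly the right end of the last fragment.
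Finally, a cut present after admission $j$ either belongs to the initial
state or was last created by some admission $i\leq j$. In the second case
$H_{i,j}$ occurs, and different cuts give different values of $i$.
\end{proof}

\section{Stability Results}\label{sec:stab}

Throughout this section the scanning rule is an arbitrary non-anticipating
one. The first statement is the main theorem of~\cite{CRSTZ}, and the second
is a complement to it.

\begin{theorem}\label{thm:main}
Let the sizes be uniform on $(0,\alpha]$, with $0<\alpha\leq1$. There is an
$\eta>0$, depending only on $\alpha$, such that for every $x\in\Scal$,
\begin{equation}\label{eq:main}
\sup_{n\geq1}\E_x\left(e^{\eta\sigma(t_n)}\right)<+\infty .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:general}
Replace the uniform distribution by any distribution on $(0,1]$ whose support
contains points $v,w$ with $0<2v<w$. There are $\eta>0$ and $K<+\infty$,
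depending only on this distribution, such that for every $x\in\Scal$ the
bound~\eqref{eq:main} holds and
$\limsup_{n\to\infty}\E_x(e^{\eta\sigma(t_n)})\leq K$.
\end{theorem}

The hypothesis of Theorem~\ref{thm:general} is met by every distribution on
$(0,1]$ that has $0$ in its support. We first bound the lifetime of a cut,
then deduce a tail bound at admissions, and finally pass to departure times.

\subsection*{The Lifetime of a Cut}

\begin{lemma}\label{lem:erase}
There are an integer $m\geq1$ and a number $0<p<1$, depending only on
$\alpha$, with the following property. Let $j\geq1$, and let $z$ be a cut
present right after admission $j$, chosen in an $\Fcal_j$-measurable way.
Given $\Fcal_j$, with probability at least $p$, the point $z$ ceases to be a
cut at some step between admissions $j$ and $j+m$.
\end{lemma}

\begin{proof}
Put $m=\lceil3/\alpha\rceil$ and $T=\log(2m)$. Condition on $\Fcal_j$ and
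measure time from admission $j$. Call the channels present right after that
step \emph{old}, call requests $j+1,\ldots,j+m-1$ the \emph{fillers}, and
call request $j+m$ the \emph{blocker}. Consider the events
\begin{align*}
E_1&=\left\{\text{each filler has size in }
  \left[\tfrac1{m+1},\tfrac1m\right]
  \text{, and the blocker has size above }\tfrac3{m+1}\right\},\\
E_2&=\left\{\text{each filler has residence time above }T\right\},\\
E_3&=\left\{\text{the old channels still present at time $T$
  have total size at most }\tfrac1m\right\}.
\end{align*}
They are independent by (M). Since $3/(m+1)<\alpha$, the probability of
$E_1\cap E_2$ is a positive number $q$ that depends only on $\alpha$. The old
channels have total size at most $1$, so the expected total size of those
still present at time $T$ is at most $e^{-T}=1/(2m)$, however many they are.
By Markov's inequality, $E_3$ has probability at least $1/2$. Note also that
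on $E_1$,
\begin{equation}\label{eq:block}
\text{the blocker cannot be admitted while at least $m-2$ fillers are present,}
\end{equation}
because these leave at most $1-(m-2)/(m+1)=3/(m+1)$ free.

\smallskip
\noindent\textit{--- First stage: the queue gets blocked.}
We claim that $E_1\cap E_2\cap E_3$ is contained in the event
\[
B=E_1\cap\{\text{at time $T$, all fillers are present and the blocker is
waiting}\},
\]
which therefore has probability at least $q/2$. Indeed, on
$E_1\cap E_2\cap E_3$ no filler leaves by time $T$. The blocker is behind all
of them in the queue, so by~\eqref{eq:block} it is not admitted by time $T$.
At that time the spectrum thus holds only old channels and fillers. The
remaining old channels and all $m-1$ fillers have total size at most
$1/m+(m-1)/m=1$, so no filler can still be waiting.

\smallskip
\noindent\textit{--- Second stage: the neighbors of $z$ leave.}
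Condition further on the request sizes and on the evolution up to time $T$.
These data determine whether $B$ occurs; suppose that it does. Let $\Ncal$ be
the set of channels that have a fragment with endpoint $z$ at time $T$. Then
$|\Ncal|\leq2$, and we may assume that $\Ncal$ is not empty, since otherwise
$z$ has already ceased to be a cut.

The fillers and the members of $\Ncal$ together make up at most $m+1$
channels. By lack of memory they leave in uniformly random order, so with
probability at least $(m+1)^{-2}$ the members of $\Ncal$ are the first among
them to leave. In that case at most one filler leaves before the last member
of $\Ncal$ does. By~\eqref{eq:block}, no admission takes place between time
$T$ and this last departure, whatever the other channels do. Right after this
step, $z$ is not a cut and the blocker has not yet been admitted. The lemma
follows with $p=q/(2(m+1)^2)$.
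\end{proof}

\subsection*{A Tail Bound at Admissions}
With $m$ and $p$ as in Lemma~\ref{lem:erase}, put
\[
\rho=(1-p)^{1/m}\quad\text{and}\quad C=\frac{1}{(1-p)(1-\rho)} .
\]

\begin{proposition}\label{prop:tail}
For every $x\in\Scal$ and all integers $j\geq0$ and $s\geq1$,
\[
\P_x(\sigma_j\geq s)\leq C\rho^{\,s-\sigma_0}.
\]
\end{proposition}

\begin{proof}
We have $H_{i,j}\in\Fcal_j$, and Lemma~\ref{lem:erase}, applied to the cut
created by admission $i$, gives $\P_x(H_{i,j+m})\leq(1-p)\P_x(H_{i,j})$.
Hence
\[
\P_x(H_{i,j})\leq(1-p)^{\lfloor(j-i)/m\rfloor}\leq\frac{\rho^{\,j-i+1}}{1-p}.
\]
If at least $k\geq1$ of the events $H_{1,j},\ldots,H_{j,j}$ occur, then one
of those that occur has $j-i+1\geq k$. Therefore
\begin{equation}\label{eq:old}
\P_x\left(\sum_{i=1}^{j}\mathbf{1}_{H_{i,j}}\geq k\right)
\leq\sum_{\ell\geq k}\frac{\rho^{\ell}}{1-p}=C\rho^{k}.
\end{equation}
The bound $C\rho^k$ is trivially valid for $k\leq0$ as well. Now take
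$k=s-\sigma_0$ and use~\eqref{eq:count}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
The number of admissions made by time $t_n$ is $J=n-r+R(t_n)$, where $r$ is
the number of channels in $x$. All steps since admission $J$ (since the
start, if $J=0$) have been departures, so $\sigma(t_n)\leq\sigma_J$ by
Lemma~\ref{lem:cuts}. Moreover $1\leq R(t_n)\leq\sigma(t_n)$. Thus, if
$\sigma(t_n)=s$, then $\sigma_J\geq s$ and $n-r<J\leq n-r+s$. By
Proposition~\ref{prop:tail},
\begin{equation}\label{eq:transfer}
\P_x(\sigma(t_n)=s)
\leq\sum_{\substack{j\geq0\\ n-r<j\leq n-r+s}}\P_x(\sigma_j\geq s)
\leq Cs\rho^{\,s-\sigma_0}.
\end{equation}
For any $0<\eta<\log(1/\rho)$ we conclude that
\[
\sup_{n\geq1}\E_x\left(e^{\eta\sigma(t_n)}\right)
\leq C\rho^{-\sigma_0}\sum_{s\geq1}s\,(\rho e^{\eta})^{s}<+\infty .
\]
Since $\rho$ depends only on $\alpha$, the theorem is proved. \qed

\subsection*{Proof of Theorem~\ref{thm:general}}
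The remarks of Section~\ref{sec:model} remain valid, with $v$ in place of
$\alpha/2$. Apart from these, the size distribution entered only in the
choice of constants in Lemma~\ref{lem:erase}. Let $m$ now be the integer with
$(m-1)v<1\leq mv$. Then $m\geq3$ and $(m-2)v+w>mv\geq1$, so there is a
$0<\delta<v$ such that
\[
(m-2)(v-\delta)+(w-\delta)>1
\quad\text{and}\quad
\delta+(m-1)(v+\delta)\leq1 .
\]
Let $E_1$ be the event that each filler has size within $\delta$ of $v$ and
the blocker has size within $\delta$ of $w$. It has positive probability.
Take $T=\log(2/\delta)$, and replace $1/m$ by $\delta$ in $E_3$, whose
probability is then still at least $1/2$. The first inequality above
gives~\eqref{eq:block}, and the second shows that on $E_1\cap E_3$ all
fillers fit beside the remaining old channels. The rest of the proof is
unchanged, so \eqref{eq:old}, \eqref{eq:transfer}, and~\eqref{eq:main} hold.

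It remains to bound the upper limit. Apply Lemma~\ref{lem:erase} at
admissions $1,1+m,1+2m,\ldots$ to each cut of $x$. The probability that one
of these remains a cut after every step up to and including admission $j$ is
at most $\sigma_0(1-p)^{\lfloor(j-1)/m\rfloor}$, which tends to $0$. Outside
this event, every cut present after admission $j$ has been created by an
admission, so~\eqref{eq:count} holds with $1$ in place of $\sigma_0$.
By~\eqref{eq:old}, $\limsup_j\P_x(\sigma_j\geq s)\leq C\rho^{\,s-1}$. The
first inequality in~\eqref{eq:transfer} then gives
$\limsup_n\P_x(\sigma(t_n)=s)\leq Cs\rho^{\,s-1}$ for each $s$.
Since~\eqref{eq:transfer} also provides a summable majorant for
$e^{\eta s}\,\P_x(\sigma(t_n)=s)$, Fatou's lemma yields
\[
\limsup_{n\to\infty}\E_x\left(e^{\eta\sigma(t_n)}\right)
\leq C\rho^{-1}\sum_{s\geq1}s\,(\rho e^{\eta})^{s},
\]
and the right-hand side is the required constant $K$. \qed

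\section{Conclusions}\label{sec:conc}

The boundedness of fragmentation in this model comes down to one fact: from
any state, a given cut has a chance bounded below of disappearing within a
fixed number of admissions. The positions of the other fragments and the
order in which gaps are scanned never enter the argument.

Two questions lie outside what is proved here. The first is the order of
magnitude of $\sigma$. Our constant $p$ decays faster than exponentially in
$1/\alpha$, so the resulting bounds are far from the mean of order
$\alpha^{-2}$ seen in the simulations of~\cite{CRSTZ}. A sharp estimate of
the mean lifetime of a cut would be a natural route to that law. The second
is ergodicity. Positive Harris recurrence is obtained
in~\cite[Theorem~3]{CRSTZ} for $\alpha>1/2$, by a regeneration argument that
is independent of the moment bound. Lemma~\ref{lem:erase} removes cuts one at
a time, and does not by itself provide a regeneration for smaller $\alpha$.

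\end{document}
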